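# The Rank of the Adversary in Non-Rectangular Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

When the uncertainty set of a robust Markov decision process is an entrywise $L_p$ ball, the worst kernel is a rank-one perturbation of the nominal kernel. The dual formulation of Kumar et al. for non-rectangular sets rests on this fact. We ask how much of it survives for other norms that treat all transitions alike. First, we prove a converse: among norms that depend only on the distribution of the entries, the adversary is always rank one exactly when the norm is $L_p$ for some $1\le p\le\infty$. Second, we determine what replaces rank one. With $S$ states, rank $O(\epsilon^{-1/2}\log S)$ attains a $1-\epsilon$ fraction of the worst-case loss for every symmetric norm, whatever the discount factor and the number of actions. Budget uncertainty sets give a matching lower bound. This extends the dual formulation, up to relative error $\epsilon$, to every symmetric norm.

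## 1 Introduction

A robust Markov decision process (MDP) scores a policy by its worst return over a set of transition kernels [1, 2]. Dynamic programming applies when this set is rectangular, that is, a product over states. For general convex sets, even evaluating one policy is NP-hard [3].

Kumar et al. [4] found useful structure in one non-rectangular family. If the whole kernel ranges over a small $L_p$ ball around $\hat P$, then some worst kernel has the form $\hat P-bk^\top$. The vector $b$ says where the adversary spends its budget, and $k$ is a single direction in which it pushes every transition. The Sherman–Morrison formula then expresses the robust return through nominal quantities. They name the structure of the worst kernel as a main obstacle to treating other uncertainty sets.

Many other sets have the same symmetries as $L_p$ balls. Examples are Huber balls, intersections of two $L_p$ balls, and budget sets, which cap each entry as well as the total change. This suggests a question.

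> Which symmetric norms have a rank-one adversary, and what rank does the adversary need for the others?

**Contributions.**

- We prove that the rank-one property characterizes $L_p$ among law-invariant norms, with no smoothness assumption. A stable version holds for an arbitrary symmetric norm on one large state space (Theorems 3.2 and 3.3).
- We show that the rank needed to attain a $1-\epsilon$ fraction of the worst-case loss, over all symmetric norms, is $\Theta(\epsilon^{-1/2}\log(S\sqrt\epsilon))$ for $100/S^2\le\epsilon\le1/100$ (Theorems 3.4 and 4.1).
- We show that the rank-one formula underestimates the loss by a factor of at most $O(\log S)$, and that for budget sets the factor can be $\Omega(\log S/\log\log S)$ (Theorem 4.2).

### 1.1 Related Work

**Rank-One Adversaries.** The rank-one property was proved for rectangular $L_p$ sets in [5] and for non-rectangular ones in [4]. The conference version of [4] uses it to evaluate policies in polynomial time when $p=1$. Factor models [6] impose low rank as an assumption. We know of no earlier converse, and of no rank bounds for general norms.

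**Non-Rectangular Robust MDPs.** Coupled budgets were introduced into robust MDPs in [7], following the budget sets of robust optimization [8]. General algorithms appear in [9], and recent hardness results in [10]. Closest in spirit is [11], which characterizes the sets compatible with dynamic programming. That characterization does not cover the rank-one structure, which survives where dynamic programming fails.

**Characterizations of $L_p$.** Aubrun and Nechita [12] proved that the $L_p$ norms are the only law-invariant norms that are multiplicative on independent variables. Our hypothesis concerns only the form of a maximizer and gives no such identity. The proof is different and depends on the constraint that each row of a kernel sums to one.

**Approximation of Concave Functions.** Our upper bound combines two classical devices: geometric partitions for monotone densities [13], and the quadratic error obtained by controlling both length and slope [14]. Magnanti and Stratila [15] give an $\Omega(\epsilon^{-1/2}\log n)$ lower bound on the number of linear pieces needed to approximate a concave function on $[1,n]$. Our lower bound applies to all low-rank matrices, including those that come from no partition.

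## 2 Preliminary

An MDP has $S\ge2$ states, $A\ge1$ actions, rewards $R(s,a)$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu$. A kernel $P$ is an $SA\times S$ stochastic matrix. We fix a stationary policy $\pi$, and a superscript $\pi$ denotes averaging over actions. Put

$$D_P=(I-\gamma P^\pi)^{-1},\qquad v_P=D_PR^\pi,\qquad d_P^\top=\mu^\top D_P,\qquad J_P=\mu^\top v_P,$$

and $x_P(s,a)=d_P(s)\pi(a|s)$. Hats mark these quantities at the nominal kernel $\hat P$. The resolvent identity gives

$$J_P-J_{P'}=\gamma\,x_P^\top(P-P')\,v_{P'}.\tag{1}$$

**Uncertainty Sets.** A norm $N$ on $\mathbb R^{SA\times S}$ is *symmetric* if permuting entries or changing their signs preserves it. Define

$$\mathcal K_N=\{\Delta: N(\Delta)\le1,\ \Delta\mathbf 1=0\},\qquad \mathcal U_N=\hat P-\beta\mathcal K_N .$$

As in [4, 5], we assume throughout that $\beta$ is small enough for every member of $\mathcal U_N$ to be nonnegative. An *instance* is a tuple $(\hat P,R,\gamma,\mu,\pi,\beta)$ satisfying this assumption.

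A *law-invariant* norm is a family of symmetric norms, one in each dimension, whose value depends only on the empirical distribution of the entries. We normalize it by $N(\mathbf 1)=1$, which only rescales $\beta$. Accordingly, $\|z\|_p=(\frac1n\sum_i|z_i|^p)^{1/p}$. Every normalized symmetric norm belongs to such a family (Appendix A).

**Rank of the Adversary.** The *penalty* and the *rank-$r$ penalty* are

$$\lambda^*=\hat J-\min_{P\in\mathcal U_N}J_P,\qquad \lambda_r=\hat J-\min\{J_P: P\in\mathcal U_N,\ \operatorname{rank}(P-\hat P)\le r\}.$$

Let $\rho_r(N)$ be the infimum of $\lambda_r/\lambda^*$ over the instances of the given size with $\lambda^*>0$. Thus $\rho_1(N)=1$ means that every instance has a worst kernel of the form $\hat P-bk^\top$.

**Proposition 2.1** ([4]). *If $N=\|\cdot\|_p$ with $1\le p\le\infty$, then $\rho_1(N)=1$.*

To see this, let $v$ be the value function of a worst kernel $\hat P-\Delta$. Let $k$ maximize $k^\top v$ over zero-sum unit vectors, and let $b_i$ be the norm of row $i$ of $\Delta$. Then $bk^\top$ has the same norm as $\Delta$, and $bk^\top v\ge\Delta v$. By (1), $\hat P-bk^\top$ is also a worst kernel.

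## 3 Method

Our negative results pass through a linear problem. For $x\ge0$, let

$$h_r(x,v)=\max\{x^\top\Delta v:\Delta\in\mathcal K_N,\ \operatorname{rank}\Delta\le r\},$$

and let $h(x,v)$ be the same maximum without the rank constraint.

**Lemma 3.1.** *For all $x\ge0$ and all $v$, we have $h_r(x,v)\ge\rho_r(N)\,h(x,v)$.*

The proof (Appendix A) works with any prescribed discount factor, and so do all the lower bounds below.

### 3.1 Rank One Characterizes $L_p$

**Theorem 3.2.** *For a law-invariant norm $N$, the following are equivalent.*

1. *$N=\|\cdot\|_p$ for some $p\in[1,\infty]$.*
2. *Every instance, of every size, has a worst kernel of the form $\hat P-bk^\top$.*
3. *The same holds for all instances with a single action.*

The proof is in Appendix B and has three steps. We first add a vanishing fraction of rows and columns that probe all scales. A product maximizer must then obey a power law, whose exponent may depend on the instance. Next, the zero-sum constraint forces intermediate exponents to occur between two given ones. Finally, we add a rare large value, which shows that one exponent serves all instances.

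The second step needs the zero-sum constraint. Without it, the linear problem has product maximizers for other norms too, such as the dual of $\max(\|\cdot\|_2,\frac12\|\cdot\|_4)$.

On a single state space, an exact converse is impossible. For $S\ge3$, take a generic unit matrix with zero row sums, and cut small caps off the $L_2$ ball around its signed rearrangements. This changes the uncertainty set but removes no rank-one perturbation. An approximate converse does hold. Call a matrix *$\epsilon$-coarse* if each absolute value occurring in it fills at least an $\epsilon$ fraction of its entries.

**Theorem 3.3** (Stability). *For every $\epsilon\in(0,1)$ there are $S_0$ and $\eta>0$ with the following property. Let $S\ge S_0$ and $A\ge 1$, and let $N$ be a symmetric norm on $\mathbb R^{SA\times S}$ with $N(\mathbf 1)=1$ and $\rho_1(N)\ge1-\eta$. Then there is $p\in[1,\infty]$ such that*

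$$\big|N(\Delta)-\|\Delta\|_p\big|\le\epsilon\|\Delta\|_p\quad\text{for every $\epsilon$-coarse }\Delta .$$

This statement assumes no consistency between different dimensions.

### 3.2 Dual Formulation for Symmetric Norms

Although rank one is special to $L_p$, logarithmic rank is almost enough for every symmetric norm.

**Theorem 3.4.** *Let $N$ be symmetric, let $1\le\ell\le S$ be an integer, and put $r=4\ell\lceil\log_2(2S/\ell)\rceil$. Then*

$$\rho_r(N)\ge1-\ell^{-2}.$$

*Moreover, the bound is attained by a perturbation with at most $r$ distinct columns.*

The proof is in Appendix C. The adversary sorts next states by value and divides them into $r$ groups, which are finer near the best and the worst states. It then treats all states in a group alike.

Applying the Woodbury identity to $\hat P-BK^\top$ gives a dual formulation.

**Corollary 3.5.** *With $r$ as above, $(1-\ell^{-2})\lambda^*\le\lambda_r\le\lambda^*$, and*

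$$\lambda_r=\gamma\max_{B,K}\ \hat x^\top B\,\big(I_r+\gamma K^\top\hat DB^\pi\big)^{-1}K^\top\hat v ,$$

*where $B\in\mathbb R^{SA\times r}$ and $K\in\mathbb R^{S\times r}$ satisfy $BK^\top\in\beta\mathcal K_N$.*

For $r=1$, the expression for $\lambda_r$ is the fractional formula of [4]. The general case replaces its scalar denominator by a matrix of logarithmic size. It follows that a stationary policy that is optimal against rank-$r$ perturbations is robustly optimal among stationary policies, up to $\ell^{-2}$ times its own penalty.

## 4 Revealing the Budgeted Adversary

Theorem 3.4 is already sharp for the *budget norms*

$$N_\Gamma(\Delta)=\max\Big\{\max_{i,j}|\Delta_{ij}|,\ \frac1\Gamma\sum_{i,j}|\Delta_{ij}|\Big\}.$$

Their balls are intersections of an $L_1$ ball and an $L_\infty$ ball, each of which has a rank-one adversary.

**Theorem 4.1.** *Let $100/S^2\le\epsilon\le1/100$ and $A\ge1$. There is a budget $\Gamma$ such that $\rho_r(N_\Gamma)\ge1-\epsilon$ implies*

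$$r\ge\frac{\ln(S\sqrt\epsilon)}{40\sqrt\epsilon}.$$

This matches Theorem 3.4 with $\ell=\lceil\epsilon^{-1/2}\rceil$ up to an absolute constant. Taking $\epsilon=100/S^2$ shows that an exact worst kernel can require a perturbation of rank $\Omega(S)$.

In these instances, to first order, the adversary attacks a transition when the occupancy of its source times the value deviation of its target exceeds a threshold. The attacked entries form a staircase, which no matrix of small rank approximates well.

**Theorem 4.2.** *Every symmetric norm satisfies $\rho_1(N)\ge1/(24\log_2S)$. For all large $S$, some budget norm satisfies $\rho_1(N_\Gamma)=O(\log\log S/\log S)$.*

Both theorems are proved in Appendix D.

> **Message to Practitioners.** Outside $L_p$ balls, testing a policy only against rank-one perturbations can miss almost all of its worst-case loss. Logarithmically many directions recover any fixed fraction of that loss below one.

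## 5 Discussion

The rank-one adversary singles out the $L_p$ balls among law-invariant uncertainty sets. For other symmetric norms it is replaced by an approximate adversary of logarithmic rank, whose size we determined up to a constant factor.

**Future Work.** Our results are structural. The groups in Theorem 3.4 depend on the worst-case value function, and we give no polynomial-time method for the maximization in Corollary 3.5. The constants in Theorem 3.3 come from compactness and are not explicit. The two bounds in Theorem 4.2 differ by a factor of $\log\log S$.

## Appendix A. Helper Results

**Proof of Lemma 3.1.** By continuity and homogeneity, assume that $x$ is positive and sums to one. Set $\mu(s)=\sum_ax(s,a)$, $\pi(a|s)=x(s,a)/\mu(s)$ and $R(s,a)=v(s)$. Let every row of $\hat P$ equal $\mu$, so that all small $\beta$ are admissible. Then $\hat x=x/(1-\gamma)$ and $\hat v-v$ is constant. By (1), uniformly over $\Delta\in\mathcal K_N$,

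$$\hat J-J_{\hat P-\beta\Delta}=\frac{\gamma\beta}{1-\gamma}\,x^\top\Delta v+O(\beta^2).$$

Divide $\lambda_r\ge\rho_r(N)\lambda^*$ by $\beta$ and let $\beta\to0$. ∎

**Lemma A.1.** *For every $P\in\mathcal U_N$, we have $x_P\le2\hat x$ entrywise.*

*Proof.* Let $\tau$ be the largest absolute entry of any member of $\beta\mathcal K_N$. This set is invariant under negation and under row and column permutations, so every entry of $\hat P$ is at least $\tau$. Hence $Q=\hat P^\pi-\tau\mathbf 1\mathbf 1^\top$ is nonnegative and substochastic, and the entries of $P^\pi-Q$ are at most $2\tau$. With $c=\gamma\tau/(1-\gamma)$,

$$\hat d^\top(I-\gamma Q)=\mu^\top+c\mathbf 1^\top,\qquad d_P^\top(I-\gamma Q)\le\mu^\top+2c\mathbf 1^\top .$$

Multiply by the nonnegative matrix $(I-\gamma Q)^{-1}$. ∎

**Law-Invariant Norms.** We regard vectors as random variables. All variables take finitely many values with rational probabilities, so they can be realized on a finite uniform space. The dual norm is $N_*(Y)=\max\{\mathbb E[GY]:N(G)\le1\}$. We say that $G\neq0$ *norms* $Y$ if $\mathbb E[GY]=N(G)N_*(Y)$. We use three standard facts.

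**(F1)** A symmetric norm is monotone in the absolute values. Conditional expectation is an average of permutations, so it does not increase the norm. Consequently $\mathbb E|Z|\le N(Z)\le\max|Z|$, and $N_*$ is also a normalized law-invariant norm.

**(F2)** If $\Pr(Z=u)\ge c\Pr(Y=u)$ for all $u$, then $N(Z)\ge cN(Y)$. For rational $c$, realize $Z$ as equal to $Y$ on an event $B$ of probability $c$ independent of $Y$, and use $cY=\mathbb E[Z1_B\mid Y]$. Other $c$ follow by a limit.

**(F3)** If $G$ norms $Y$, then $GY\ge0$, and $|Y(\xi)|<|Y(\xi')|$ implies $|G(\xi)|\le|G(\xi')|$. Otherwise a sign change or an exchange of two absolute values of $G$ would increase $\mathbb E[GY]$.

A normalized symmetric norm on $\mathbb R^n$ extends to the law-invariant norm $Z\mapsto\sup_g\int_0^1g^\downarrow Z^\downarrow$. Here $g$ ranges over its dual unit ball, and $\downarrow$ denotes the decreasing rearrangement of the absolute value on $[0,1]$.

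## Appendix B. Characterization of $L_p$

Consider the following property of a law-invariant norm.

**(P)** For all independent $X>0$ and $V$, the maximum of $\mathbb E[GXV]$ subject to $N(G)\le1$ and $\mathbb E[G\mid X]=0$ is attained at some $G=b(X)k(V)$ with $\mathbb Ek(V)=0$.

By (F1), it makes no difference whether $G$ is required to be a function of $(X,V)$. The annihilator of the subspace $\{\mathbb E[G\mid X]=0\}$ consists of the functions of $X$. By duality, when the maximum is positive, every maximizer therefore norms $X(V-\omega(X))$ for some function $\omega$.

**Lemma B.1** (Power law). *Assume (P), and let $V$ have minimum $m$ and maximum $M>m$. There are a minimizer $\omega\in\mathbb R$ of $N_*(V-\omega)$ and a mean-zero variable $k(V)$ that norms $V-\omega$, such that one of the following holds.*

*(a) For some $c>0$ and $\alpha\in[0,\infty)$, we have $k(u)=c\operatorname{sgn}(u-\omega)|u-\omega|^\alpha$ at every value $u\ne\omega$ of $V$.*

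*(b) $\omega=(m+M)/2$, and $k$ vanishes except at $m$ and $M$.*

*Proof.* For $n\ge2$, define independent variables $X_n$ and $V_n$ as follows.

- With probability $1-1/n$, $X_n=1$. Otherwise it is uniform on $\{j2^{-n}:1\le j\le2^n\}$.
- With probability $1-1/n$, $V_n$ is drawn as $V$. Otherwise it is uniform on $\{m+j\delta_n:0\le j\le2^n\}$, where $\delta_n=(M-m)2^{-n}$.

Their supports increase to countable dense sets $\mathcal X\subset(0,1]$ and $\mathcal V\subset[m,M]$.

By (P), there is a maximizer $G_n=b_n(X_n)k_n(V_n)$ of norm one, and it norms $Y_n=X_n(V_n-\omega_n(X_n))$. The maximum is positive, so we may take both $\mathbb E[b_n(X_n)X_n]$ and $\mathbb E[k_n(V_n)V_n]$ positive. Then $b_n\ge0$, and both $b_n$ and $k_n$ are nondecreasing. Otherwise negating a row, or exchanging two rows or two columns, would increase the objective. Scale so that $b_n(1)=1$.

Since $\mathbb E|G_n|\le1$, the values $k_n(m)<0<k_n(M)$ stay bounded. By (F3), $\omega_n(1)\in[m,M]$. Along a subsequence, $b_n\to b$ and $k_n\to k$ pointwise, and $\omega_n(1)\to\omega$. By (F2),

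$$1\ge(1-\tfrac1n)^2N(k_n(V)),\qquad \mathbb E[G_nX_nV_n]=N_*(Y_n)\ge(1-\tfrac1n)^2N_*(V-\omega_n(1)).$$

In the limit, $\mathbb Ek(V)=0$, $N(k(V))\le1$ and $\mathbb E[k(V)V]\ge N_*(V-\omega)>0$. On the other hand, $\mathbb E[k(V)V]\le N_*(V-\omega')$ for every $\omega'$. So $\omega$ is a minimizer and $k(V)$ norms $V-\omega$. In particular, $k(m)<0<k(M)$.

*Case 1: $b(x)=0$ for all $x<1$.* Suppose $k(u)\ne0$, and fix $x<1$ in $\mathcal X$. For large $n$, we have $|k_n(u)|>b_n(x)\max|k_n|$. Then (F3) gives

$$|u-\omega_n(1)|\ge x\max_{w\in\{m,M\}}|w-\omega_n(x)|\ge x(M-m)/2 .$$

Letting $n\to\infty$ and $x\to1$ gives $|u-\omega|\ge(M-m)/2$. This applies to both $u=m$ and $u=M$, and (b) follows.

*Case 2: $b(x_0)>0$ for some $x_0<1$.* We first show that $\omega_n(x)\to\omega$ for $x\ge x_0$. Let $u_-$ be the last support point with $k_n<0$, and $u_+$ the first with $k_n>0$. For large $n$ we have $b_n(x)>0$, so (F3) gives $u_-\le\omega_n(x)\le u_+$. We claim that

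$$\big|\omega_n(x)-\tfrac12(u_-+u_+)\big|\le\delta_n/2 .$$

This is clear if $u_-$ and $u_+$ are adjacent. Otherwise $k_n$ vanishes at the predecessor of $u_+$. Comparing that point with $u_-$ in (F3) gives $\omega_n(x)-u_-\ge u_+-\delta_n-\omega_n(x)$. The opposite bound is symmetric. The claim yields $|\omega_n(x)-\omega_n(1)|\le\delta_n$.

We can now pass to the limit in (F3). For $x,x'\in\mathcal X\cap[x_0,1]$ and $u,u'\in\mathcal V$,

$$x|u-\omega|<x'|u'-\omega|\ \Longrightarrow\ b(x)|k(u)|\le b(x')|k(u')|.\tag{2}$$

Let $L=\max(M-\omega,\omega-m)$, and define $f(t)=\sup\{|k(u)|:u\in\mathcal V,\ |u-\omega|<t\}$ for $0<t\le L$. This function is nondecreasing and left-continuous. The distances $|u-\omega|$ are dense in $[0,L]$. Applying (2) to the pairs $(x,1)$ and $(1,x)$ therefore gives

$$f(xt)=b(x)f(t),\qquad f(L)\ge b(x_0)k(M)>0 .$$

So $F(t)=f(tL)/f(L)$ satisfies $F(x)=b(x)$ and $F(xt)=F(x)F(t)$ for $x\in\mathcal X\cap[x_0,1]$. The last identity extends to $x\in(x_0,1]$ by left continuity, and then to $(0,1]$ by taking products. A positive nondecreasing multiplicative function is a power, so $F(t)=t^\alpha$ with $0\le\alpha<\infty$.

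Finally, let $u\ne\omega$ and $t=x_0|u-\omega|<L$. By (2), $f(t)\le b(x_0)|k(u)|\le f(t+)$. Hence $|k(u)|=f(L)(|u-\omega|/L)^\alpha$. The sign is given by (F3), and (a) follows. ∎

For $Z>0$ and $\alpha\in[0,\infty]$, write $Z^{[\alpha]}=(Z/\max Z)^\alpha$. For $\alpha=\infty$ this means the indicator of $\{Z=\max Z\}$. Call $\alpha$ an *exponent* of $Z$ if $Z^{[\alpha]}$ norms $Z$.

**Lemma B.2** (Intermediate exponents). *Assume (P).*

*(i) Every $Z>0$ has an exponent.*

*(ii) Let $Z>0$ be nonconstant, let $T=\{Z=\max Z\}$, and put $\kappa(\alpha)=\Pr(T)/\mathbb E[Z^{[\alpha]}1_{T^c}]$. Suppose that $\alpha_1<\alpha<\alpha_2$, that $\alpha_1$ and $\alpha_2$ are exponents of $Z$, and that $\kappa(\alpha)$ is a rational number below one. Then $\alpha$ is an exponent of $Z$.*

*Proof.* (i) Apply Lemma B.1 to $V=\sigma Z$, where $\sigma$ is an independent fair sign. The function $\omega\mapsto N_*(V-\omega)$ is even and convex, so zero also minimizes it. Thus $k(V)$ norms $V$, and it suffices to show that $k(V)$ is proportional to some $\sigma Z^{[\alpha]}$.

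In case (b), the zero mean gives this with $\alpha=\infty$. In case (a) with $\alpha>0$, the zero mean forces $\omega=0$. In case (a) with $\alpha=0$, (F3) gives $|k|\le c$. If, say, $\omega\ge0$, then $k(V)=-c$ on $\{V<0\}$, and the zero mean forces $k(V)=c\sigma$.

(ii) Let $\sigma=1$ on $T$. Off $T$, let $\sigma$ be a sign independent of $Z$ with mean $-\kappa(\alpha)$. Put $V=\sigma Z$. The function

$$s\mapsto\mathbb E[\sigma Z^{[s]}]=\Pr(T)-\kappa(\alpha)\,\mathbb E[Z^{[s]}1_{T^c}]$$

is strictly increasing and vanishes at $\alpha$. So the variables $G_i=\sigma Z^{[\alpha_i]}/N(Z^{[\alpha_i]})$ both norm $V$, and $\mathbb EG_1<0<\mathbb EG_2$. For $\omega\ne0$, it follows that

$$N_*(V-\omega)\ge\max_i\big(N_*(V)-\omega\,\mathbb EG_i\big)>N_*(V).$$

Lemma B.1 must therefore hold with $\omega=0$. Case (b) is excluded because $\min V>-\max V$. So some $\sigma Z^{[s]}$ has mean zero and norms $V$, and necessarily $s=\alpha$. ∎

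**Proposition B.3.** *If $N$ has property (P), then $N=\|\cdot\|_p$ for some $p\in[1,\infty]$.*

*Proof.* Let $\phi(\delta)=N_*(1_B)$, where $\Pr(B)=\delta$. Since $\delta\le\phi(\delta)\le1$, there are $q\in[1,\infty]$ and a sequence of rationals $\delta\to0$ along which $\log\phi(\delta)/\log\delta\to1/q$. We show that $q-1$ is an exponent of every $Z>0$.

*Step 1: adding a rare value.* Normalize $\max Z=1$ and put $z_0=\Pr(Z=1)$. Fix $\eta\in(0,1/2)$ and take $\delta<\eta z_0/4$. Let $B$ be independent of $Z$. For $t\ge1$, let $Z_t$ equal $t$ on $B$ and $Z$ elsewhere. Define

$$w=w(t,\alpha)=\frac{\mathbb E[Z_t^{[\alpha]}Z_t1_B]}{\mathbb E[Z_t^{[\alpha]}Z_t]}.$$

For finite $\alpha$,

$$\frac w{1-w}=\frac{\delta t^{\alpha+1}}{(1-\delta)\mathbb EZ^{\alpha+1}}.\tag{3}$$

If $\alpha$ is an exponent of $Z_t$, then $wN_*(Z_t)\le N_*(t1_B)$ and $(1-w)N_*(Z_t)\le N_*(Z1_{B^c})\le1$. Since $N_*(Z_t)\ge\max(z_0,t\phi(\delta))$, we obtain

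$$z_0w\le t\phi(\delta),\qquad(1-w)\,t\phi(\delta)\le1.\tag{4}$$

*Step 2: choosing its height.* We claim that there are $t\ge 1$ and an exponent $\alpha$ of $Z_t$ with

$$w\le\eta,\qquad t\phi(\delta)\in[\eta z_0/2,\,2],\qquad t\,\delta^{1/(\alpha+1)}\in[\eta z_0/4,\,1].\tag{5}$$

Let $I_-$ be the set of $t>1$ for which $Z_t$ has an exponent with $w\le\eta$. Define $I_+$ in the same way with $w\ge\eta$. Both sets are closed in $(1,\infty)$, because $Z_t^{[\alpha]}$ is continuous on $(1,\infty)\times[0,\infty]$ and $[0,\infty]$ is compact. They cover $(1,\infty)$ by Lemma B.2(i). By (4), $I_+$ contains all large $t$. So either the two sets meet or $I_-$ is empty.

Suppose they meet at $t$, with exponents satisfying $w(t,\alpha_1)\le\eta\le w(t,\alpha_2)$. If $w(t,\alpha_1)\ge\eta/2$, take $\alpha=\alpha_1$. Otherwise, note that $w(t,\cdot)$ and the function $\kappa$ of $Z_t$ are continuous and strictly increasing. Choose $\alpha\in(\alpha_1,\alpha_2)$ with $\eta/2<w<\eta$ and $\kappa(\alpha)$ rational. Since

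$$\kappa(\alpha)=\frac{\delta t^\alpha}{(1-\delta)\mathbb EZ^\alpha}\le\frac w{1-w}<1,$$

Lemma B.2(ii) shows that $\alpha$ is an exponent. In both cases $\eta/2\le w\le\eta$, so $\alpha$ is finite. Now (3) gives $\delta t^{\alpha+1}\in[\eta z_0/4,1]$, and (5) follows using (4).

Suppose instead that $I_-$ is empty. Let $t\downarrow1$, and choose an exponent $\alpha_t$ of each $Z_t$. Then $w>\eta$, so (3) shows that $\alpha_t=\infty$ or $t^{\alpha_t+1}>2$. Hence $\alpha_t\to\infty$. Any limit point of $Z_t^{[\alpha_t]}$ equals one on $B$, vanishes off $\{Z_1=1\}$, and norms $Z_1$. Averaging it over $\{Z_1=1\}$ shows that $\infty$ is an exponent of $Z_1$. Also $\phi(\delta)\ge\eta z_0$ by (4), and $w(1,\infty)\le\delta/z_0\le\eta$. So $(t,\alpha)=(1,\infty)$ satisfies (5).

*Step 3: removing the rare value.* By (5), the ratio $\delta^{1/(\alpha+1)}/\phi(\delta)$ lies between two positive constants independent of $\delta$. Taking logarithms shows that $\alpha\to q-1$ along our sequence.

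Off $B$, we have $Z_t^{[\alpha]}=cZ^{[\alpha]}$ for some $c>0$. By (F2) and $Z_t\ge Z$,

$$(1-\delta)c\,\mathbb E[Z^{[\alpha]}Z]=(1-w)N(Z_t^{[\alpha]})N_*(Z_t)\ge(1-\eta)(1-\delta)c\,N(Z^{[\alpha]})N_*(Z).$$

Cancel $(1-\delta)c$, let $\delta\to0$, and then let $\eta\to0$. This shows that $q-1$ is an exponent of $Z$.

*Step 4: integration.* On the positive orthant of $\mathbb R^n$, the functions $\log N_*$ and $\log\|\cdot\|_q$ are locally Lipschitz. By Step 3, both have gradient $z^{[q-1]}/\sum_iz_iz_i^{[q-1]}$ almost everywhere. They agree at $\mathbf 1$, so they are equal. By symmetry and continuity $N_*=\|\cdot\|_q$, and hence $N=\|\cdot\|_p$ for the conjugate exponent $p$. ∎

**Proof of Theorem 3.2.** Statement 1 implies statement 2 by Proposition 2.1, and statement 2 contains statement 3. Assume statement 3, and realize $X$ and $V$ as vectors of a common length $S$. Lemma 3.1 gives a maximizer of rank at most one. Its conditional expectation given $(X,V)$ is again a product, so (P) holds. Proposition B.3 gives statement 1. ∎

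**Proof of Theorem 3.3.** Suppose that the theorem fails for some $\epsilon$. Then there are counterexamples $N_j$ with $S_j\to\infty$ and $\rho_1(N_j)\to1$. Extend them to law-invariant norms. They are 1-Lipschitz in the maximum norm, so a subsequence converges pointwise, in every dimension, to a law-invariant norm $N$.

We check that $N$ has property (P). Fix $X$, $V$ and a maximizer $G(X,V)$ for $N$. Choose vectors $X_j$ and $V_j$ of lengths $S_jA_j$ and $S_j$, with the same values as $X$ and $V$ and with frequencies converging to theirs. By (F1) and (F2),

$$N_j(H_j(X_j,V_j))\to N(H(X,V))\quad\text{whenever }H_j\to H\text{ pointwise}.$$

After recentring its rows and rescaling, $G(X_j,V_j)$ is therefore feasible for $N_j$, with objective tending to $\mathbb E[GXV]$. Lemma 3.1 and (F1) give feasible products $b_j(X_j)k_j(V_j)$ whose objectives are asymptotically at least as large. These products are bounded, since their mean absolute values are at most one. Any limit point is a product maximizer for $N$.

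By Proposition B.3, $N=\|\cdot\|_p$ for some $p$. Now consider the $\epsilon$-coarse variables with maximum absolute value one. Each has at most $1/\epsilon$ absolute values, and its normalized norms lie in $[\epsilon,1]$. Rounding values and probabilities to a fine grid leaves finitely many laws. By (F1) and (F2), this changes every normalized law-invariant norm by a factor uniformly close to one. So $N_j/\|\cdot\|_p\to1$ uniformly on these variables, a contradiction. ∎

## Appendix C. Low-Rank Adversaries

Let $v_1\le\dots\le v_S$ have mean $\bar v$. Put $g_i=\bar v-v_i$ and $C(j)=\sum_{i\le j}g_i$. The function $C$ is concave and nonnegative, with $C(0)=C(S)=0$. For a partition of the states into intervals, let $T$ be the matrix that averages over each interval. Let $C_T$ be the linear interpolation of $C$ at the cut points. Summation by parts gives, for every zero-sum vector $k$,

$$k^\top v=\sum_{j<S}(k_{j+1}-k_j)\,C(j),\qquad k^\top Tv=\sum_{j<S}(k_{j+1}-k_j)\,C_T(j).\tag{6}$$

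By (F1), $\Delta\in\mathcal K_N$ implies $\Delta T\in\mathcal K_N$.

**Lemma C.1.** *For $1\le\ell\le S$, there is a partition into at most $4\ell\lceil\log_2(2S/\ell)\rceil$ intervals with $C_T\ge(1-\frac1{2\ell^2})C$.*

*Proof.* Consider an interval of $t$ points on which $g$ varies by at most $o$. At its $j$-th point, $C-C_T$ equals $j(t-j)/t$ times a difference of two averages of $g$. Hence $C-C_T\le to/4$ there.

We first partition the initial segment on which $g\ge0$. Use singletons up to the least power of two that is at least $\ell$. This takes fewer than $2\ell$ intervals. The rest of the segment is covered by blocks $(n,2n]$, where $n$ is a power of two with $\ell\le n<S$. There are at most $\lceil\log_2(S/\ell)\rceil$ such blocks.

On the part of a block that lies in the segment, $0\le g_i\le C(n)/n$ and $C(i)\ge C(n)$. Cut $(n,2n]$ into $\ell$ equal parts, and likewise cut the range $[0,C(n)/n]$ of $g$. Since $g$ is monotone, the common refinement has fewer than $2\ell$ intervals. Each has at most $\lceil n/\ell\rceil\le2n/\ell$ points, so on it

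$$C-C_T\le\frac14\cdot\frac{2n}\ell\cdot\frac{C(n)}{n\ell}\le\frac{C}{2\ell^2}.$$

Treat the segment on which $g<0$ in the same way, starting from the right end. Each segment uses at most $2\ell\lceil\log_2(2S/\ell)\rceil$ intervals. ∎

**Proof of Theorem 3.4.** Among the worst kernels, choose $P^*=\hat P-\Delta$ to minimize $\mathbf 1^\top v_{P^*}$. Order the states so that $v=v_{P^*}$ is nondecreasing. Sorting each row of $\Delta$ in increasing order gives a kernel $P\in\mathcal U_N$ with $Pv\le P^*v$. Then $v_P\le v$, and the choice of $P^*$ forces $v_P=v$. We may therefore assume that the rows of $\Delta$ are nondecreasing.

Take $T$ from Lemma C.1. By (6), $\Delta v\ge0$ and $(\Delta-\Delta T)v\le\Delta v/(2\ell^2)$. The kernel $P=\hat P-\Delta T$ lies in $\mathcal U_N$, and $\Delta T$ has at most $r$ distinct columns. By (1) and Lemma A.1,

$$J_P-J_{P^*}=\gamma x_P^\top(\Delta-\Delta T)v\le\frac\gamma{2\ell^2}\,x_P^\top\Delta v\le\frac\gamma{\ell^2}\,\hat x^\top\Delta v=\frac{\lambda^*}{\ell^2}.\qquad∎$$

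## Appendix D. Budget Sets and the Loss at Rank One

Let $w$ be a positive vector of length at most $S/2$. Let $Y$ be a nonempty set of index pairs, with indicator matrix $1_Y$. Put $W=w^\top1_Yw$ and $\Gamma=2|Y|$.

Apply Lemma 3.1 to $x=w$ and $v=(w,-w)$, both padded with zeros. The perturbation $(1_Y,-1_Y)$ shows that $h(x,v)\ge2W$. Let $H$ be half the difference of the two corresponding blocks of a maximizer for $h_r$. Then

$$\operatorname{rank}H\le r,\qquad|H_{ij}|\le1,\qquad\sum_{i,j}|H_{ij}|\le|Y|,\qquad w^\top Hw\ge\rho_r(N_\Gamma)\,W.\tag{7}$$

**Proof of Theorem 4.1.** Put $\eta=10\sqrt\epsilon\le1$ and $L=\lfloor\ln(S\sqrt\epsilon)/(2\eta)\rfloor$. Since $S\sqrt\epsilon\ge10$, we have $L\ge1$. For $a=0,\dots,L$, let $w$ contain $n_a=\lceil e^{2\eta a}\rceil$ copies of $e^{-\eta a}$. Its length is at most $4e^{2\eta L}/\eta\le S/2$.

Let $\theta=e^{-\eta(L-1/2)}$ and $Y=\{(i,j):w_iw_j>\theta\}$. Thus $Y$ consists of the blocks $(a,c)$ with $a+c<L$, and

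$$W\le4L\sum_{u=0}^{L-1}e^{\eta u}\le 8Le^{\eta(L-1)}/\eta .$$

Suppose that $\rho_r(N_\Gamma)\ge1-\epsilon$, and take $H$ from (7). Then

$$(1-\epsilon)W\le\theta|Y|+\sum_{i,j}\big(w_iw_jH_{ij}-\theta|H_{ij}|\big)\le W-\sum_{i,j}|w_iw_j-\theta|\,\big|H_{ij}-(1_Y)_{ij}\big| .$$

Let $\bar H$ be the matrix of block averages of $H$, which has rank at most $r$. Put $E_{ac}=\bar H_{ac}-1\{a+c<L\}$. The weight of block $(a,c)$ in the last sum is

$$n_an_c\,|e^{-\eta(a+c)}-\theta|\ge e^{\eta(a+c)}(1-e^{-\eta/2})\ge\tfrac\eta3e^{\eta(a+c)}.$$

Combining the last three displays gives

$$\sum_{a,c}e^{\eta(a+c-L+1)}|E_{ac}|\le24\epsilon L/\eta^2=0.24L .$$

Now define the $L\times L$ matrix

$$F_{ac}=e^{\eta(a+c-L+1)}(\bar H_{ac}-\bar H_{a+1,c}),\qquad0\le a,c<L .$$

It is obtained from $\bar H$ by row differences and diagonal scalings, so its rank is at most $r$. It differs from the permutation matrix $1\{a+c=L-1\}$ by entries whose absolute values sum to at most $0.48L$. That sum bounds the nuclear norm of the difference. By the Eckart–Young–Mirsky theorem, a permutation matrix is at nuclear distance at least $L-r$ from every matrix of rank at most $r$. Hence $r>L/2$, and

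$$r\ge\frac{L+1}2\ge\frac{\ln(S\sqrt\epsilon)}{40\sqrt\epsilon}.\qquad∎$$

**Proof of Theorem 4.2.** For the first statement, write $h=h(\hat x,\hat v)$ and $h_1=h_1(\hat x,\hat v)$. It suffices to prove

$$\lambda^*\le2\gamma\beta h,\qquad h\le8h_1\log_2S,\qquad\lambda_1\ge\tfrac23\gamma\beta h_1 .$$

By (1), a worst kernel $P^*=\hat P-\beta\Delta$ satisfies $\lambda^*=\gamma\beta\,x_{P^*}^\top\Delta\hat v$. Negating the rows where $\Delta\hat v$ is negative and applying Lemma A.1 gives the first inequality.

For the second, use the notation of Appendix C with $v=\hat v$, and take a maximizer $\Delta$ for $h$ with nondecreasing rows. Let $T_j$ average over $[1,j]$ and $(j,S]$. Since row sums vanish, $\Delta T_j$ has rank at most one. If $i\le S/2$ and $j$ is the power of two in $(i/2,i]$, concavity gives

$$C_{T_j}(i)=\frac{S-i}{S-j}\,C(j)\ge\frac{C(i)}4 .$$

The case $i>S/2$ is symmetric. So there are at most $2\log_2S$ cut points $j$ with $\sum_jC_{T_j}\ge C/4$. By (6), $\sum_j\hat x^\top\Delta T_j\hat v\ge h/4$, which proves the second inequality.

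For the third, assume $h_1>0$, and let $bk^\top\in\beta\mathcal K_N$ attain $\beta h_1$. By negating rows, we may take $b\ge0$. Put $t=\gamma k^\top\hat Db^\pi$ and $P_\pm=\hat P\mp bk^\top$. The Sherman–Morrison formula gives $x_{P_\pm}^\top b=\hat x^\top b/(1\pm t)$. Both values lie in $[0,2\hat x^\top b]$ by Lemma A.1, so $|t|\le1/2$. By (1),

$$\hat J-J_{P_+}=\frac{\gamma\beta h_1}{1+t}\ge\frac23\gamma\beta h_1 .$$

For the second statement, let $n=\lfloor S/2\rfloor$ and $\alpha=1/\ln\ln n$. Take $w_i=i^{\alpha-1}$ for $i\le n$, and $Y=\{(i,j):ij\le n\}$. For large $n$, we have $|Y|\le2n\ln n$ and

$$W\ge\sum_{i\le\sqrt n}i^{\alpha-1}\,\frac{(n/i)^\alpha-1}\alpha\ge\frac{n^\alpha\ln n}{4\alpha}.$$

A matrix satisfying (7) with $r=1$ can be written as $H=bk^\top$, with all entries of $b$ and $k$ in $[-1,1]$. Comparison with the integral of $t^{\alpha-1}$ gives $|w^\top b|\le(\sum_i|b_i|)^\alpha/\alpha$, and the same holds for $k$. Hence

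$$w^\top Hw\le|Y|^\alpha/\alpha^2\le2e\,n^\alpha/\alpha^2 .$$

By (7), $\rho_1(N_\Gamma)\le8e\ln\ln n/\ln n$. ∎
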